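# Worst-case convergence factors of preconditioned Kaczmarz algorithms with relaxation parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the extended Kaczmarz algorithm with relaxation parameters $\alpha,\omega\in(0,2)$, dynamically preconditioned by Kovarik's approximate orthogonalization. The least-squares problem may be inconsistent and rank-deficient. Its matrix is $m\times n$, with $m,n\ge3$, no zero row or column, and norm less than one. Pelican and Popa proved that the algorithm converges. We prove that, in exact arithmetic, it converges linearly with an explicit factor depending only on $m,n,\alpha,\omega$. The singular values enter the estimate only through a delay and a prefactor. For $\alpha,\omega\in[1,2)$ our factor is exactly the worst possible one. For $\alpha=\omega=1$ it equals $\cos^M(\pi/M)$, where $M=\max\{m,n\}$. As $\min\{m,n\}\to\infty$, its logarithm is asymptotically sharp for all parameters, and optimal under-relaxation gives the worst-case factor $1-(1.650\ldots+o(1))/\sqrt M$. A second estimate depends on the dimensions only through $m-r$ and $n-r$, where $r$ is the rank.

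**AMS Subject Classification:** 65F10, 65F20.

**Key words and phrases:** least-squares problems, extended Kaczmarz method, approximate orthogonalization, relaxation parameters, convergence factor, discrete Wirtinger inequality.

## 1 Extended Kaczmarz and Kovarik methods

For a matrix $B$ we write $B^t$, $(B)_i$, $R(B)$, $N(B)$ for its transpose, its $i$-th row (as a column vector), its range and its null space. The symbols $\rho(\cdot)$ and $\|\cdot\|$ stand for the spectral radius and the Euclidean or spectral norm, $P_S$ is the orthogonal projection onto $S$, and $e_i$ is the $i$-th unit vector. Throughout, $A$ is a real $m\times n$ matrix such that

$$m,n\ge3,\qquad A\text{ has no zero row or column},\qquad \|A\|<1. \tag{1}$$

Its rank is $r$, its smallest nonzero singular value is $\sigma$, and $M=\max\{m,n\}$. Given $b\in\mathbb R^m$, let $x_{LS}$ be the minimal norm solution of $\|Ax-b\|=\min!$. The solution nearest to an initial approximation $x^0$ is

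$$x^*=P_{N(A)}(x^0)+x_{LS}.$$

Let $B$ have $p$ rows, all nonzero, and let $\omega\in(0,2)$. A relaxed Kaczmarz sweep for $Bx=\beta$ is

$$K(\omega;B;\beta;\cdot)=f_p\circ\dots\circ f_1,\qquad f_i(x)=x-\omega\frac{\langle x,(B)_i\rangle-\beta_i}{\|(B)_i\|^2}(B)_i .$$

The reverse order, used in [9], only renumbers the rows. We denote by $T_\omega(B)$ the matrix of the sweep for $\beta=0$. It depends only on the directions of the rows, and $\|T_\omega(B)\|\le1$. If $Bx'=\beta$, then

$$K(\omega;B;\beta;x)-x'=T_\omega(B)(x-x'). \tag{2}$$

Kovarik's methods [6] start from $A_0=A$, $b^0=b$ and set $A_{k+1}=\Gamma_kA_k$, $b^{k+1}=\Gamma_kb^k$, with

$$\textbf{(A)}\quad \Gamma_k=\sum_{j=0}^{q_k}4^{-j}\binom{2j}{j}(I-A_kA_k^t)^j\qquad\text{or}\qquad \textbf{(B)}\quad\Gamma_k=2(I+A_kA_k^t)^{-1}.$$

Here the $q_k$ are positive integers. All our results hold for both methods. Pelican and Popa [9] combine them with Popa's extended Kaczmarz method [10] in two ways.

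**Algorithm A1 (preprocessing preconditioning).** Fix $N\ge1$. For $k\ge1$ compute

$$y^k=T_\alpha(A_N^t)^k\,b^N,\qquad x^k=K(\omega;A_N;b^N-y^k;x^{k-1}).$$

**Algorithm A2 (dynamic preconditioning).** For $k\ge1$ compute

$$y^k=T_\alpha(A_k^t)^k\,b^k,\qquad x^k=K(\omega;A_k;b^k-y^k;x^{k-1}).$$

**Proposition 1** ([9], Theorems 1 and 2). *For $\alpha,\omega\in(0,2)$ and any $b,x^0$, both algorithms converge to $x^*$.*

The case $\alpha=\omega=1$ of **A2** is due to Evans and Popa [2]. The theorems of [9] give no rate. Our subject is the convergence factor of **A2**,

$$F=\limsup_{k\to\infty}\|x^k-x^*\|^{1/k},$$

and its supremum $F_{m,n}(\omega,\alpha)$ over all $b$, $x^0$ and all $A$ satisfying (1). Theorem 2 bounds the error at every iteration. Theorem 3 determines $F_{m,n}$ exactly for $\alpha,\omega\in[1,2)$, and asymptotically for all parameters as $\min\{m,n\}\to\infty$.

Write $A=U\Sigma V^t$, where $\Sigma$ is the $r\times r$ diagonal matrix of the nonzero singular values. We call a matrix *Parseval* if its columns are orthonormal and none of its rows is zero. By (1), $U$ and $V$ are Parseval. The next proposition is a quantitative form of the known quadratic convergence of Kovarik's methods (see [1], [6]).

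**Proposition 2.** *Let $\varepsilon_k=\exp(-2^k\sigma^2)$. Then $A_k=U\Sigma_kV^t$, where $\Sigma_k$ is diagonal with entries in $[\sigma,1]$ and $\|I-\Sigma_k\|\le\varepsilon_k$. Moreover, $b^k-A_kx_{LS}\in N(A^t)$, and the matrices*

$$T_k=T_\omega(U\Sigma_k),\quad T=T_\omega(U),\quad S_k=T_\alpha(V\Sigma_k),\quad S=T_\alpha(V)$$

*satisfy*

$$\|T_k-T\|\le2M\varepsilon_k,\qquad\|S_k-S\|\le2M\varepsilon_k. \tag{3}$$

**Proof.** Both methods preserve the singular vectors, and $\Gamma_k$ maps $N(A^t)$ into itself. A singular value $s\in(0,1]$ is replaced by some $s'$ with $s(3-s^2)/2\le s'\le1$. For **(A)** this holds because the series has positive coefficients and its full sum is $1/s$. For **(B)** we have $s'=2s/(1+s^2)$, and the two inequalities are immediate. Hence $s'\ge s$ and

$$1-s'^2\le(1-s^2)^2(1-s^2/4)\le(1-s^2)^2.$$

This gives $\|I-\Sigma_k\|\le(1-\sigma^2)^{2^k}\le\varepsilon_k$.

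For $u\ne0$, the sine of the angle between $u$ and $\Sigma_ku$ is therefore at most $\varepsilon_k$. So corresponding factors of $T_k$ and $T$ differ in norm by at most $2\varepsilon_k$. All the factors are contractions, and telescoping gives (3). The same argument applies to $S_k$. ∎

**Remark 1.** Popa [11] proved linear convergence of the unpreconditioned extended method, with a factor given by the norms of the two sweep operators on $R(A^t)$ and $R(A)$. Yu and Diakonikolas [12] describe the error of the unrelaxed cyclic method for each given matrix through the powers of its sweep operator; see also [4] for the spectrum of this operator.

The explicit estimates in [8], [12] involve the singular values and the Gram matrix of the *normalized* rows, which Kovarik's methods do not make well conditioned. Take the Parseval matrix with one row $e_1$ and $m-1$ rows $e_2/\sqrt{m-1}$. For $\omega=1$ these estimates guarantee only a factor $1-O(m^{-2})$. Mandel's estimate [7], in the form recalled in [12], gives $\|T_1(U)\|^2\le1-1/(mr)$ for Parseval matrices. We shall obtain the sharp value $\cos^m(\pi/m)=1-\pi^2/(2m)+O(m^{-2})$ for the largest spectral radius.

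## 2 Convergence rate of the preconditioned algorithms

Put

$$\eta=1-\omega,\qquad c=1-\frac\omega2,\qquad\tau=\frac{\omega}{2-\omega}.$$

For $0<\theta<\pi/2$ with $\sin\theta\le\tau$, the polynomial $z^2-2cz\cos\theta+\eta$ has the real roots

$$\mu(\theta)=c\left(\cos\theta+\sqrt{\tau^2-\sin^2\theta}\right),\qquad \nu(\theta)=c\left(\cos\theta-\sqrt{\tau^2-\sin^2\theta}\right). \tag{4}$$

They satisfy $|\nu|\le\mu<1$ and $\mu\nu=\eta$. Set $\hat\mu=(1-\mu)/(1+\mu)$ and $\hat\nu=(1-\nu)/(1+\nu)$. Evaluating the polynomial at $\pm1$ gives

$$0<\hat\mu\le\hat\nu,\qquad\hat\mu\hat\nu=\tan^2\frac\theta2,\qquad\hat\mu+\hat\nu=\tau(1+\hat\mu\hat\nu). \tag{5}$$

For $1\le\omega<2$ let $\theta_m=\pi/m$. For $0<\omega<1$ let $\theta_m$ be the solution of

$$\tan\frac\theta2\,\tan\frac{(m-1)\theta}2=\hat\nu(\theta)^2,\qquad0<\theta<\min\{\pi/m,\arcsin\tau\}. \tag{6}$$

This solution exists and is unique. Indeed, the left side increases from $0$, while the right side is positive and decreasing. At $\theta=\pi/m$ the left side is $1>\hat\nu^2$. At $\theta=\arcsin\tau$ the right side is $\tan^2(\theta/2)$, which is smaller than the left side because $m\ge3$. We define

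$$\gamma_m(\omega)=\mu(\theta_m)^m\in(0,1),\qquad\gamma=\max\{\gamma_m(\omega),\gamma_n(\alpha)\}. \tag{7}$$

In particular, $\gamma_m(1)=\cos^m(\pi/m)$, which increases with $m$. Since $\hat\mu\le\tan(\pi/(2m))$, the numbers $\gamma_m(\omega)$ are bounded below by a positive absolute constant.

**Lemma 1.** *If a Kaczmarz step with row $u$ and zero right-hand side takes $v$ to $v'$, then*

$$\langle u,v'\rangle=\eta\langle u,v\rangle,\qquad\langle v'-v,v'-\eta v\rangle=0. \tag{8}$$

*Conversely, let $v\neq0$, and let $v'$ have norm $\mu(\theta)\|v\|$ and make the angle $\theta$ with $v$. Then the step with row $u=v'-v$ takes $v$ to $v'$.*

**Proof.** The first identity is immediate. The second follows because $v'-v$ is a multiple of $u$. For the converse,

$$\langle u,v'-\eta v\rangle=(\mu^2-2c\mu\cos\theta+\eta)\|v\|^2=0.$$

Hence $\|u\|^2=-\omega\langle u,v\rangle$, and the step gives $v+u=v'$. ∎

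We shall use the second identity in (8) coordinate by coordinate, through the scalar form

$$D(z,z')=(z'-z)(z'-\eta z)=\frac\omega2(z'^2-z^2)+c(z'-z)^2. \tag{9}$$

The next lemma is a weighted relative of the discrete Wirtinger inequalities of Fan, Taussky and Todd [3]. Its proof uses the classical device of completing squares along a positive solution of a difference equation.

**Lemma 2.** *Let $\omega\ne1$ and $\mu=\mu(\theta_m)$. There are positive numbers $p_0,\dots,p_{m-1}$ such that*

*(i) $p_{j+1}z'^2-\mu^2p_jz^2\le D(z,z')$ for all real $z,z'$ and $0\le j\le m-2$;*

*(ii) $\eta^2p_0=\mu^2p_{m-1}$;*

*(iii) $p_{m-1}\le\omega/2\le p_0$.*

**Proof.** Write $\theta=\theta_m$ and $\nu=\nu(\theta_m)\neq0$. Put

$$y_j=|\nu|\sin((m-1-j)\theta)+\sin(j\theta),\qquad z_j=\mu^jy_j\qquad(-1\le j\le m).$$

Then $y_j>0$ for $0\le j\le m-1$. For these $j$ define

$$p_j=1-c\,z_{j-1}/z_j,\qquad g_j=z_{j+1}/z_j.$$

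From $y_{j-1}+y_{j+1}=2y_j\cos\theta$ and $\mu^2+\eta=2c\mu\cos\theta$ we get $\eta+\mu^2p_j=cg_j$. For $j\le m-2$ we also have $g_j>0$ and $1-p_{j+1}=c/g_j$. Consequently

$$D(z,z')-p_{j+1}z'^2+\mu^2p_jz^2=\frac c{g_j}(z'-g_jz)^2, \tag{10}$$

which proves (i).

Next, $\eta+\eta^2=2c\mu\nu$ and $y_0=|\nu|y_{m-1}$ give

$$\begin{aligned}\mu^2p_{m-1}-\eta^2p_0&=c\mu\Big(\frac{y_m}{y_{m-1}}+\nu^2\frac{y_{-1}}{y_0}-2\nu\Big)\\&=\frac{c\mu}{y_{m-1}}\Big[(1+\nu^2)\sin m\theta-2|\nu|\sin\theta-2\nu\sin((m-1)\theta)\Big].\end{aligned}$$

For $\omega>1$ the bracket vanishes, since $\nu<0$ and $\theta=\pi/m$. For $\omega<1$ it equals

$$2\sin\frac{m\theta}2\Big[(1-\nu)^2\cos\frac\theta2\cos\frac{(m-1)\theta}2-(1+\nu)^2\sin\frac\theta2\sin\frac{(m-1)\theta}2\Big],$$

which vanishes by (6). This proves (ii), that is, $p_{m-1}=\nu^2p_0$.

The sequence $y_j$ has the form $C\sin(j\theta+\phi)$, so $y_j^2-y_{j-1}y_{j+1}=C^2\sin^2\theta>0$. It follows that

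$$p_0>p_1>\dots>p_{m-1}=\nu^2p_0.$$

Since $0<\nu^2<1$, all the $p_j$ are positive. In particular $g_j>c>\eta$ for $j\le m-2$.

Finally, take $(z,z')=(z_j,z_{j+1})$ in (10), multiply by $\mu^{-2j-2}$ and sum. We obtain

$$\sum_{j=0}^{m-2}\mu^{-2j-2}z_j^2(g_j-1)(g_j-\eta)=p_{m-1}y_{m-1}^2-p_0y_0^2=0.$$

Thus, among $g_0,\dots,g_{m-2}$, one is at least $1$ and one is at most $1$. Equivalently, among $p_1,\dots,p_{m-1}$, one is at least $\omega/2$ and one is at most $\omega/2$. Monotonicity gives (iii). ∎

**Proposition 3.** *For every Parseval matrix $U$ with $m\ge3$ rows and every $\omega\in(0,2)$,*

$$\|T_\omega(U)^k\|\le\gamma_m(\omega)^{k-2}\qquad(k\ge0).$$

*In particular, $\rho(T_\omega(U))\le\gamma_m(\omega)$.*

**Proof.** The claim is trivial for $k\le2$. Both sides are continuous in $\omega$ on $[1,2)$, so we may assume $k\ge3$ and $\omega\ne1$.

Start from $v^0$, and let $v^l$ be the vector after $l$ single steps. Step $l$ uses the row $i\equiv l\pmod m$. Put $X^l=Uv^l$. Since $U$ preserves scalar products, (8) gives

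$$\sum_{i=1}^mD(X_i^{l-1},X_i^l)=0. \tag{11}$$

It also gives $X_i^l=\eta X_i^{l-1}$ when $l\equiv i$, and then $D(X_i^{l-1},X_i^l)=0$.

For $1\le i\le m$ and $0\le l\le km$ define the weights

$$w_i^l=\begin{cases}p_{(l-i)\bmod m},& i\le l<(k-1)m+i,\\ \omega/2,&\text{otherwise.}\end{cases}$$

We claim that

$$w_i^l(X_i^l)^2-\kappa\,w_i^{l-1}(X_i^{l-1})^2\le D(X_i^{l-1},X_i^l) \tag{12}$$

holds with $\kappa=1$ for all $l\ge1$, and with $\kappa=\mu^2$ for $m<l\le(k-1)m$. There are four cases.

- If $l<i$ or $l>(k-1)m+i$, then (12) with $\kappa=1$ follows from (9).
- If $l=i$, it follows from $\eta^2p_0=\mu^2p_{m-1}\le\omega/2$.
- If $i<l<(k-1)m+i$, it holds with $\kappa=\mu^2$, by Lemma 2(i) when $l\not\equiv i$ and by Lemma 2(ii) when $l\equiv i$. As the weights are positive, it also holds with $\kappa=1$.
- If $l=(k-1)m+i$, it follows with $\kappa=1$ from $\eta^2\omega/2\le\eta^2p_0\le p_{m-1}$.

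For $m<l\le(k-1)m$, every $i$ falls in the third case. This proves the claim.

Let $L_l=\sum_iw_i^l(X_i^l)^2$. Summing (12) over $i$ and using (11), we get $L_{km}\le\mu^{2m(k-2)}L_0$. Since $L_0=\frac\omega2\|v^0\|^2$ and $L_{km}=\frac\omega2\|v^{km}\|^2$, the proof is complete. ∎

When the rank is close to $m$, the following estimate is better. It adapts the classical method of unfolding a path by reflections. For $d\ge0$ put

$$\bar\gamma_d(\omega)=\left(1+\frac{\pi^2\omega(2-\omega)}{(\omega\sqrt d+9)^2}\right)^{-1/2}.$$

**Proposition 4.** *For every $m\times r$ Parseval matrix $U$ and every $\omega\in(0,2)$, we have $\rho(T_\omega(U))\le\bar\gamma_{m-r}(\omega)$.*

**Proof.** Let $v^0\in\mathbb C^r$ be a unit eigenvector with eigenvalue $\lambda\ne0$. Define $X^0,\dots,X^m=\lambda X^0$ as in the previous proof. Put

$$\ell_i=\|(U)_i\|^2\in(0,1],\qquad\xi_i=X_i^{i-1},\qquad\zeta^2=\sum_i|\xi_i|^2/\ell_i.$$

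Then $\sum_i\ell_i=r$ and $\|\xi\|\le\zeta$. For $0\le s\le1$,

$$\|X^{i-1}+s(X^i-X^{i-1})\|^2=\|X^{i-1}\|^2-s\omega(2-s\omega)|\xi_i|^2/\ell_i .$$

Hence

$$1-|\lambda|^2=\omega(2-\omega)\zeta^2, \tag{13}$$

and every point of the polygon $X^0,\dots,X^m$ has norm at least $|\lambda|-\zeta$.

The vector $U(U)_i$ has squared norm $\ell_i$ and $i$-th coordinate $\ell_i$. Therefore $X^i-X^{i-1}=-\omega\xi_ie_i+h^i$, where $h^i_i=0$ and $\|h^i\|^2=\omega^2|\xi_i|^2(1-\ell_i)/\ell_i$. By the Cauchy–Schwarz inequality,

$$\sum_i\|h^i\|\le\omega\zeta\sqrt{m-r}.$$

Define a second polygon $Z^0,\dots,Z^m$ by

$$Z_i^l=X_i^l-\xi_i\quad(l<i),\qquad Z_i^l=-\frac{|\lambda|}{\lambda}(X_i^l-\eta\xi_i)\quad(l\ge i).$$

We have $Z_i^{i-1}=Z_i^i=0$, so $\|Z^l-Z^{l-1}\|=\|h^l\|$. Corresponding points $X,Z$ on the $l$-th segments of the two polygons satisfy $|Z_i|\ge|X_i|-|\xi_i|$ for every $i$. For $i\ne l$ this follows from $|\eta|\le1$. For $i=l$ it follows from $|X_l|=|1-s\omega|\,|\xi_l|\le|\xi_l|$. Thus $\|Z\|\ge|\lambda|-2\zeta$.

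The endpoints $Z^0$ and $Z^m$ lie within distance $\zeta$ of $X^0$ and $-|\lambda|X^0$, respectively. Adding these two segments, we obtain a path from $X^0$ to $-|\lambda|X^0$. Its length is at most $\zeta(\omega\sqrt{m-r}+2)$, and its points have norm at least $|\lambda|-2\zeta$.

If $|\lambda|>2\zeta$, project this path onto the ball of radius $|\lambda|-2\zeta$ centred at the origin. The length does not increase, and the image joins two antipodal points along the sphere. Hence

$$\pi(|\lambda|-2\zeta)\le\zeta(\omega\sqrt{m-r}+2).$$

This also holds trivially if $|\lambda|\le2\zeta$. Thus $\pi|\lambda|\le\zeta(\omega\sqrt{m-r}+9)$, and (13) gives the result. ∎

We now return to the algorithms, starting from the error recursion of [2], [9] in singular vector coordinates. Every correction lies in $R(A^t)$, so $x^k-x^*=VE^k$ with $E^k\in\mathbb R^r$. Put $w=V^tx_{LS}$.

The matrix $T_\alpha(A_k^t)$ is the identity on $N(A^t)$ and equals $US_kU^t$ on $R(A)$. By Proposition 2, in **A2** we therefore have

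$$b^k-y^k=A_k(x^*+Vz^k),\qquad z^k=-\Sigma_k^{-1}S_k^{\,k}\Sigma_kw.$$

Now (2) gives

$$E^k=T_kE^{k-1}+(I-T_k)z^k. \tag{14}$$

For **A1** the same formulas hold with $T_N,S_N,\Sigma_N$ in place of $T_k,S_k,\Sigma_k$.

By Proposition 3, the norm $|v|=\sup_{j\ge0}\gamma^{-j}\|T^jv\|$ satisfies $\|v\|\le|v|\le\gamma^{-2}\|v\|$ and $|Tv|\le\gamma|v|$. From (3),

$$|T_kv|\le\gamma(1+\delta_k)|v|,\qquad\delta_k=2M\gamma^{-3}\varepsilon_k. \tag{15}$$

The same inequality holds for $S_k$ in the norm constructed from $S$.

**Theorem 1.** *Assume (1), and let $\alpha,\omega\in(0,2)$. For all $b$, $x^0$ and $k\ge0$, Algorithm **A1** satisfies*

$$\|x^k-x^*\|\le\gamma^{-4}\left(\gamma+2M\gamma^{-2}e^{-2^N\sigma^2}\right)^k\left(\|x^0-x^*\|+\frac{2k}\sigma\|x_{LS}\|\right).$$

**Proof.** By (15), both $\|T_N^j\|$ and $\|S_N^j\|$ are at most $\gamma^{-2}[\gamma(1+\delta_N)]^j$. Iterate (14), using $\|I-T_N\|\le2$, $\|\Sigma_N\|\le1$ and $\|\Sigma_N^{-1}\|\le1/\sigma$. ∎

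Our main estimate concerns the dynamic algorithm.

**Theorem 2.** *Assume (1), let $\alpha,\omega\in(0,2)$, and let $\gamma$ be given by (7). Put*

$$k_0=\left\lceil\log_2\left(\sigma^{-2}\ln(2M\gamma^{-3})\right)\right\rceil.$$

*For all $b$, $x^0$ and $k\ge0$, Algorithm **A2** satisfies*

$$\|x^k-x^*\|\le\gamma^{\,k-k_0-4}\left(2\|x^0-x^*\|+\frac{3k}{\sigma}\|x_{LS}\|\right). \tag{16}$$

*Moreover,*

$$F\le\max\{\rho(T),\rho(S)\}\le\min\Big\{\gamma,\ \max\{\bar\gamma_{m-r}(\omega),\bar\gamma_{n-r}(\alpha)\}\Big\}. \tag{17}$$

**Proof.** We always have $\|z^k\|\le\|x_{LS}\|/\sigma$. So (14) gives

$$\|E^k\|\le\|E^0\|+2k\|x_{LS}\|/\sigma, \tag{18}$$

which proves (16) for $k\le k_0$.

Let $\Lambda=\ln(2M\gamma^{-3})\ge\ln6$. For $j\ge1$ the choice of $k_0$ gives

$$\varepsilon_{k_0+j}\le e^{-2^j\Lambda}\le\frac1{36},\qquad\delta_{k_0+j}\le e^{-(2^j-1)\Lambda}\le6^{-j}.$$

By (15), for $0\le i\le j$,

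$$\|T_{k_0+j}\cdots T_{k_0+i+1}\|\le e^{1/5}\gamma^{j-i-2}.$$

Since $S_{k_0+i}$ is a contraction, for $i\ge1$ we also have

$$\|S_{k_0+i}^{\,k_0+i}\|\le\|S_{k_0+i}^{\,i}\|\le\gamma^{i-2}(1+6^{-i})^i\le e^{1/6}\gamma^{i-2}.$$

Thus $\|z^{k_0+i}\|\le\frac{36}{35}e^{1/6}\gamma^{i-2}\|x_{LS}\|$. Iterate (14) from $k_0$, and note that $\frac{72}{35}e^{11/30}<3$. We obtain

$$\|E^{k_0+j}\|\le e^{1/5}\gamma^{j-2}\|E^{k_0}\|+3j\gamma^{j-4}\|x_{LS}\|.$$

Inserting (18) at $k=k_0$ proves (16).

For (17), let $\rho'>\max\{\rho(T),\rho(S)\}$. Choose vector norms in which $T$ and $S$, respectively, have operator norm less than $\rho'$. By (3), the same is true of $T_k$ and $S_k$ for large $k$. Hence $\|z^k\|=O(\rho'^k)$, and (14) gives $\|E^k\|=O(k\rho'^k)$. This proves the first inequality. The second follows from Propositions 3 and 4. ∎

## 3 Extremal examples and optimal relaxation parameters

For $s>0$ let $\chi(s)\in(0,\pi)$ be the solution of

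$$\chi\tan(\chi/2)=2s.$$

Then $\chi(s)^2\sim4s$ as $s\to0$, and $\chi(s)\to\pi$ as $s\to\infty$.

**Lemma 3.** *(i) If $\theta\to0$ and $\theta/\tau\to0$, then $-\ln\mu(\theta)\sim\theta^2/(2\tau)$.*

*(ii) As $m\to\infty$, uniformly in $\omega\in(0,2)$,*

$$-\ln\gamma_m(\omega)=(1+o(1))\frac{\chi(m\tau^2)^2}{2m\tau}. \tag{19}$$

**Proof.** (i) By (5), $\hat\nu\ge\tau/2$, so $\hat\mu/\hat\nu=\tan^2(\theta/2)/\hat\nu^2\to0$. Using (5) again, $\hat\nu\sim\tau$ and $\hat\mu\sim\theta^2/(4\tau)\to0$. Finally, $-\ln\mu=2\operatorname{artanh}\hat\mu$.

(ii) For $\omega\ge1$ this follows from (i), since $m\tau^2\ge m$. Let $\omega<1$ and $\theta=\theta_m$. By (5) and (6),

$$\frac{\hat\mu}{\hat\nu}=\frac{\tan(\theta/2)}{\tan((m-1)\theta/2)}\le\frac1{m-1},\qquad\hat\nu<1.$$

As in (i), it follows that $\hat\nu\sim\tau$ and $-\ln\mu\sim\theta^2/(2\tau)$, uniformly in $\omega$. Equation (6) now shows that $\kappa=(m-1)\theta$ satisfies $\kappa\tan(\kappa/2)\sim2m\tau^2$. Because the tangent is increasing, $\chi(as)/\chi(s)$ lies between $1$ and $a$ for every $a>0$. Thus $\kappa\sim\chi(m\tau^2)$ uniformly, and (19) follows. ∎

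Let $W(m,r,\omega)$ be the supremum of $\rho(T_\omega(U))$ over Parseval matrices with $m$ rows and at most $r$ columns. Part (i) below uses equally spaced lines in the plane, a standard example of slow cyclic projections (see, e.g., [5]).

**Proposition 5.** *(i) If $m\ge3$ and $\sin(\pi/m)\le\tau$, there is an $m\times2$ Parseval matrix $U$ for which $T_\omega(U)$ has the eigenvalue $-\mu(\pi/m)^m$.*

*(ii) As $r\to\infty$, uniformly in $m\ge r$ and $\omega\in(0,2)$,*

$$\frac{\ln W(m,r,\omega)}{\ln\gamma_m(\omega)}\to1.$$

**Proof.** (i) Let $\theta=\pi/m$ and $v^l=\mu(\theta)^l(\cos l\theta,\sin l\theta)^t$. For the $l$-th row take $v^l-v^{l-1}$, rescaled to length $\sqrt{2/m}$. Successive rows differ by a rotation through $\pi/m$, so $U^tU=I$. By Lemma 1, $T_\omega(U)v^0=v^m=-\mu(\theta)^mv^0$.

(ii) The ratio is at least $1$ by Proposition 3. It suffices to bound its upper limit by $1$ along sequences on which $r\to\infty$ and $m\tau^2\to s\in[0,\infty]$.

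If $s=\infty$, use part (i) and Lemma 3.

If $s=0$, then (19) gives $-\ln\gamma_m(\omega)\sim2\tau\sim-\ln(1-\omega)$. The matrix in Remark 1 has a sweep with eigenvalue $1-\omega$, which settles this case.

Suppose that $0<s<\infty$, so that $\omega\sim2\tau\sim2\sqrt{s/m}$. Put $\chi=\chi(s)$ and $f(x)=\cos(\chi(x-\frac12))$. Fix an integer $q\ge3$; eventually $q\le r$. Let $v\in\mathbb R^q$ be the unit vector with $v_j$ a positive multiple of $f((j-1)/q)$. Let $C$ be the cyclic shift, $Ce_j=e_{j+1}$, and let $\psi\in(0,\pi/2)$ be the angle between $v$ and $Cv$.

A step with the row $e_1$ takes $v$ to $v'=v-\omega v_1e_1$. The angle $\psi'$ between $v'$ and $Cv$ tends to $\psi$. Put $J=\lfloor m/q\rfloor-1$, and note that $\psi'/(J\tau)\to0$. By Lemma 1, for large $m$ there are $J$ further rows that take $v'$ to $gCv$ by equal rotations, where

$$g=\|v'\|\,\mu(\psi'/J)^J.$$

Follow these $J+1$ rows by their images under $C,C^2,\dots,C^{q-1}$. Then append $m-q(J+1)$ nonzero rows orthogonal to $v$. We obtain an $m\times q$ matrix $B$ that has $e_1,\dots,e_q$ among its rows and satisfies $T_\omega(B)v=g^qv$.

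Keep these $q$ unit rows and multiply all the others by $\delta>0$, obtaining $B_\delta$. As $\delta\to0$ we have $B_\delta^tB_\delta\to I$. So the row directions of the Parseval matrix $B_\delta(B_\delta^tB_\delta)^{-1/2}$ tend to those of $B$. Continuity of the spectral radius gives $W(m,r,\omega)\ge g^q$.

Since $\|v'\|^2=1-\omega(2-\omega)v_1^2$, Lemma 3(i) yields

$$-q\ln g=\frac{4s\,qv_1^2+q^2\psi^2+o(1)}{2m\tau}.$$

By (19), the upper limit of our ratio is at most $(4s\,qv_1^2+q^2\psi^2)/\chi^2$.

Now let $q\to\infty$. Since $f(0)=f(1)$,

$$4s\,qv_1^2+q^2\psi^2\longrightarrow\frac{4sf(0)^2+\int_0^1f'^2}{\int_0^1f^2}=\chi^2.$$

The last equality follows by integration by parts, which gives $\int_0^1f'^2=\chi^2\int_0^1f^2-2\chi\tan(\chi/2)f(0)^2$. ∎

Let $F_{m,n,r}(\omega,\alpha)$ be the supremum of $F$ over the problems of rank $r$ that satisfy (1).

**Theorem 3.** *For Algorithm **A2** the following statements hold.*

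*(i) For all $m,n\ge3$ and $\alpha,\omega\in[1,2)$,*

$$F_{m,n}(\omega,\alpha)=\max\{\gamma_m(\omega),\gamma_n(\alpha)\},$$

*and the supremum is attained by a problem of rank two. In particular, $F_{m,n}(1,1)=\cos^M(\pi/M)$.*

*(ii) As $\min\{m,n\}\to\infty$, uniformly in $\alpha,\omega\in(0,2)$,*

$$\ln F_{m,n}(\omega,\alpha)=(1+o(1))\ln\max\{\gamma_m(\omega),\gamma_n(\alpha)\}.$$

*(iii) For fixed $\alpha=\omega\in(0,2)$, as $M-r\to\infty$ with $2\le r\le\min\{m,n\}$,*

$$F_{m,n,r}(\omega,\omega)=1-(1+o(1))\frac{\pi^2(2-\omega)}{2\omega(M-r)}.$$

**Proof.** All the upper bounds follow from (17).

For the lower bounds, let $U,V$ be any Parseval matrices of sizes $m\times r$ and $n\times r$. Such matrices exist for every $r\le\min\{m,n\}$. The matrix $A=\frac12UV^t$ satisfies (1). Every $\Sigma_k$ is a multiple of the identity, so $T_k=T$, $S_k=S$ and $z^k=-S^kw$.

If $b=0$, then $E^k=T^kE^0$, and a suitable $x^0$ gives $F=\rho(T)$. For general $b$, (14) gives

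$$\|(I-T)S^kw\|\le\|E^k\|+\|E^{k-1}\|.$$

The matrix $I-T$ is invertible by Proposition 3, and $w$ can be prescribed by taking $b=AVw$. So a suitable $b$ gives $F\ge\rho(S)$. Therefore the bound $F\le\max\{\rho(T),\rho(S)\}$ is attained for this $A$.

Statements (i) and (ii) now follow from the corresponding parts of Proposition 5, applied to $U$ and $V$.

For (iii), put $d=M-r$. Take the direct sum of the identity of order $r-2$ and the example of Proposition 5(i) with $d+2$ rows. Use it as $U$ if $M=m$, and as $V$ otherwise. For large $d$ this gives $F_{m,n,r}\ge\mu(\pi/(d+2))^{d+2}$, and Lemma 3(i) completes the proof. ∎

**Corollary 1.** *Let $\chi_*=2.2788\ldots$ be the root of $\chi=3\sin\chi$ in $(0,\pi)$, and put*

$$c_*=\sqrt{2\chi_*\tan(\chi_*/2)}=3.146\ldots,\qquad g_*=\chi_*^2/c_*=1.650\ldots$$

*Then, as $\min\{m,n\}\to\infty$,*

$$\inf_{\alpha,\omega\in(0,2)}F_{m,n}(\omega,\alpha)=1-\frac{g_*+o(1)}{\sqrt M}.$$

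*The choice $\omega=c_*/\sqrt m$, $\alpha=c_*/\sqrt n$ achieves this asymptotic value.*

**Proof.** By (19),

$$-\sqrt m\,\ln\gamma_m(\omega)=(1+o(1))\left(\frac{\chi^3}{2\tan(\chi/2)}\right)^{1/2},\qquad\chi=\chi(m\tau^2),$$

uniformly in $\omega$. The logarithmic derivative of $\chi^3/\tan(\chi/2)$ is $3/\chi-1/\sin\chi$. It changes sign exactly once in $(0,\pi)$, from positive to negative, at $\chi_*$. The maximal value of the square root is $g_*$, and it corresponds to $4m\tau^2=c_*^2$, that is, to $\omega\sim c_*/\sqrt m$. Apply the same argument to $\gamma_n(\alpha)$ and use Theorem 3(ii). ∎

Thus, in the worst case and for large $m,n$, under-relaxation reduces the asymptotic number of iterations per correct digit from order $M$ to order $\sqrt M$.

**Remark 2.** For fixed $\omega$ and large $m$, (19) gives $1/(-\ln\gamma_m(\omega))\sim2m\tau/\pi^2$. This is linear in $m$, and it is $1.5$ times larger for $\omega=1$ than for $\omega=0.8$. Table 1 of [9] reports the following iteration counts for **A1** with $n=9$.

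| $m$ | 65 | 129 | 257 | 513 |
|---|---|---|---|---|
| $\omega=1$ | 29 | 58 | 116 | 230 |
| $\omega=0.8$ | 20 | 39 | 77 | 150 |

Both features are visible. Those runs concern one regularized integral equation, so the agreement is an observation and does not follow from our theorems.

**Remark 3.** For $\omega<1$ we have proved that $\gamma_m(\omega)$ is an upper bound and is asymptotically sharp. The exact worst case at a fixed $m$ is not determined in that range. Our estimates count iterations in exact arithmetic. They do not address the cost of Kovarik's steps or the numerical instability of **A2** reported in [9].
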